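# Online Conformal Prediction under Arbitrary Label Noise: What Can Be Audited Can Be Guaranteed

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction adjusts its prediction sets in response to observed labels. When those labels are noisy, guarantees for the clean labels have been obtained one noise model at a time. We determine when such guarantees are possible for any noise process, whether unknown, instance-dependent, adversarial, delayed or dependent over time. The answer is governed by the *audit error* $a$, the minimax error of estimating afterwards how many clean labels a sequence of sets covered in each time window. We measure performance by a criterion that includes long-run, local and group-conditional coverage as well as pinball regret. Its minimax value over $T$ rounds lies between constant multiples of $a$ and of $T^{-1/2}+a\log(4/a)$, and the logarithm cannot be removed. The upper bound comes from a wrapper that imputes labels for an existing online method and needs no unbiased loss. For memoryless noise from an unknown member of a closed family, the error can vanish exactly when the label proportions are identifiable. For convex families we obtain the minimax rate up to constants.

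## 1 Introduction

Online conformal methods guarantee long-run coverage on every data sequence [1]. Later methods add low pinball regret and coverage on time windows and subpopulations [2, 3, 4]. These guarantees concern the labels that the algorithm receives. If those labels are corrupted, the sets are calibrated to the wrong target.

Xi, Liu, Zeng, Sun and Wei [5] resolve this for uniform noise of known rate. They build an unbiased version of the pinball loss and prove that the clean coverage error is $O(T^{-1/2})$. They leave open other kinds of noise and weaker assumptions. Their approach cannot settle that question, because an unbiased loss often does not exist. Annotators have unknown confusion matrices, errors depend on the input, and labels arrive late.

We answer the question for every noise process. Consider an auditor who makes no predictions. The auditor waits until a time window has ended and then estimates, by any method, how many clean labels the sets covered in it. This looks easier than online conformal prediction, where sets are issued before the evidence arrives. We prove that the two problems have the same minimax error, up to one logarithm and the usual $T^{-1/2}$ term.

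The contributions are the following.

- **A characterization.** Theorem 3.1 bounds the minimax error from both sides by the audit error, with no assumption on the noise. Proposition 3.2 shows that the logarithmic gap is necessary.
- **A general method.** Multiscale label imputation turns after-the-fact estimates into labels that can be fed to an existing algorithm. Its guarantee is a deterministic inequality that allows biased and mutually inconsistent estimates.
- **Explicit rates.** For memoryless noise, Theorem 5.1 expresses the answer through a modulus of continuity. In particular, an unknown uniform noise rate forces a constant error, whereas three annotators with unknown confusion matrices permit the rate $T^{-1/2}$ up to logarithms.

Appendix A discusses earlier work and the origin of the tools.

## 2 Preliminary

**Online conformal prediction.** Fix a level $\alpha\in(0,1)$ and put $\alpha_0=\min\{\alpha,1-\alpha\}$. The label set is $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and the horizon is $T=2^L$ with $L\ge1$. In round $t$ the learner sees an input $X_t$, chooses a threshold $\tau_t\in[0,1]$, and then receives feedback $Z_t$. The clean label $Y_t$ is hidden. We write $H_t=(X_1,Z_1,\dots,X_{t-1},Z_{t-1},X_t)$ for the observed history. All rules below are measurable.

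A *task* is a rule that produces two objects from $H_t$. Both are shown to the learner before it chooses $\tau_t$.

1. A nested family of possibly randomized sets, described by the probability $e_t(\tau,y)$ that label $y$ is excluded at threshold $\tau$. It is nonincreasing in $\tau$, with $e_t(0,\cdot)=1$ and $e_t(1,\cdot)=0$. A score $\mathcal S\in(0,1]$ gives $e_t(\tau,y)=\mathbf 1\{\mathcal S(X_t,y)>\tau\}$.
2. A continuous feature map $u_t:[0,1]\to\mathbb R^d$ with Euclidean norm $\|u_t(\tau)\|\le1$. The dimension $d$ is arbitrary.

The *coverage error* is
$$\mathrm{Err}=\frac1T\Big\|\sum_{t=1}^Tu_t(\tau_t)\big(e_t(\tau_t,Y_t)-\alpha\big)\Big\|.$$
Indicators of windows or groups as features give local or group-conditional coverage. Several feature maps can be concatenated after rescaling.

The feature $u_t(\tau)=(1-\tau,\tau)$ controls the two standard criteria. The long-run coverage error is at most $\sqrt2\,\mathrm{Err}$. Next let $l(\tau,s)=\alpha(\tau-s)_++(1-\alpha)(s-\tau)_+$ be the pinball loss and $S_t$ the clean score. Convexity gives, for every $\tau\in[0,1]$,
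$$\frac1T\sum_t\big(l(\tau_t,S_t)-l(\tau,S_t)\big)\le\frac1T\sum_t(\tau-\tau_t)\big(e_t(\tau_t,Y_t)-\alpha\big)\le\mathrm{Err},\tag{1}$$
because $\tau-\tau_t=\tau(1-\tau_t)-(1-\tau)\tau_t$. For randomized scores, the left side is averaged over the randomization. Some requirement beyond long-run coverage is needed, since alternating between empty and full sets achieves it without feedback.

**Label noise.** A *noise model* is any nonempty set $\mathcal P$ of laws of the process $(X_t,Y_t,Z_t)_{t\le T}$. The learner knows $\mathcal P$ but not the actual law. The minimax coverage error is
$$V=\inf_{\text{learner}}\ \sup_{P\in\mathcal P,\ \text{task}}\big(\mathbb E\,\mathrm{Err}^2\big)^{1/2}.$$
Learners may use an independent random seed. Ours are deterministic, so an adversary who reacts to their sets is just another process that depends on the past.

**Auditing.** For $0\le k\le L$, let $\mathcal D_k$ be the partition of $\{1,\dots,T\}$ into consecutive windows of length $2^k$. A *query rule* produces a set $B_t\subseteq\mathcal Y$ from $H_t$. When a window $I$ ends at time $r$, an *auditor* sees $(X_s,B_s,Z_s)_{s\le r}$ and outputs an estimate $\hat N_I$ of $N_I=\sum_{t\in I}\mathbf 1\{Y_t\in B_t\}$. The *audit errors* are
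$$a_k=\frac1T\inf_{\text{auditor}}\ \sup_{P\in\mathcal P,\ \text{query rule}}\Big(\mathbb E\sum_{I\in\mathcal D_k}(\hat N_I-N_I)^2\Big)^{1/2},\qquad a=\max_{0\le k\le L}a_k .$$
Averaging over a seed and clipping cannot increase the error. We may therefore take auditors to be deterministic, with $0\le\hat N_I\le|I|$.

## 3 The impact of arbitrary label noise on coverage

**Theorem 3.1.** *For every noise model,*
$$\frac{\alpha_0}{7}\,a\ \le\ V\ \le\ \frac3{\sqrt T}+6\sum_{k=0}^{L-1}a_k\ \le\ \frac3{\sqrt T}+12\,a\log_2\frac4a,$$
*where the last term is zero if $a=0$. In particular, along any sequence of noise models with $T\to\infty$, we have $V\to0$ if and only if $a\to0$.*

**Interpretation.** The proof is in Appendix B.1. The theorem reduces online conformal prediction under noise to the estimation of one count per window. Its constants do not depend on the number of labels, the number of features or the form of the feedback.

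Auditing only the whole horizon would not suffice. If clean labels arrive $D$ rounds late, then $a_L\le D/T$, whereas $V$ has order $\sqrt{D/T}$ (Corollary 5.2). The next result shows that the contributions of different window lengths can add up.

**Proposition 3.2.** *There is a universal $c>0$ such that, for every $T$, some noise model with two labels satisfies*
$$a\le\sqrt{3/T}\qquad\text{and}\qquad V\ge c\,\alpha_0^2\,\frac{\log T}{\sqrt T}.$$

Thus the logarithm in Theorem 3.1 cannot be removed. The proof is in Appendix B.2.

## 4 Method

### 4.1 Multiscale label imputation

Take a base algorithm whose guarantee holds for every label sequence. After it issues its set in round $t$, let $F_t:\mathcal Y\to\mathbb R^d$ collect the statistics of interest as functions of the label, such as miscoverage indicators and losses. We feed the algorithm imputed labels $\hat Y_t$ for which $\sum_tF_t(\hat Y_t)$ is close to $\sum_tF_t(Y_t)$. Its guarantee then carries over to the clean labels.

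The wrapper takes positive weights $c_0,\dots,c_{L-1}$ with sum one and sets $\eta_k=1+\sum_{j=k+1}^{L-1}c_j$. In round $t$ it does the following.

1. Split $\{1,\dots,t-1\}$ into dyadic windows according to the binary expansion of $t-1$. Summing over these windows, form
$$\lambda_t=\sum_I\eta_{\log_2|I|}\,\hat G_I.\tag{2}$$
2. Give the base algorithm a label $\hat Y_t\in\arg\max_y\langle\lambda_t,F_t(y)\rangle$, breaking ties in a fixed way.
3. Observe $Z_t$. For each dyadic window $I$ ending at $t$, obtain an estimate $\hat F_I$ of $\sum_{s\in I}F_s(Y_s)$ and store $\hat G_I=\hat F_I-\sum_{s\in I}F_s(\hat Y_s)$.

The wrapper requests fewer than $2T$ estimates. Apart from the estimator, it keeps $O(\log T)$ vectors.

**Proposition 4.1.** *Let $g_t=F_t(Y_t)-F_t(\hat Y_t)$ and $E_k^2=\sum_{I\in\mathcal D_k}\|\hat F_I-\sum_{t\in I}F_t(Y_t)\|^2$. For all labels, statistics and estimates,*
$$\Big\|\sum_{t=1}^Tg_t\Big\|^2\le2\sum_{t=1}^T\|g_t\|^2+4\sum_{k=0}^{L-1}\frac{E_k^2}{c_k}.$$

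**Proof sketch.** The usual approachability argument steers by the running sum of the $g_t$. If that sum is known only up to an error $E$, the argument gives a bound of order $\sqrt{TE}$, which loses a square root. In (2), the estimation error of a window is multiplied only by the sum of $g_t$ over the next window of the same length. The slightly larger weights on short windows control these local sums, which then absorb the errors. Appendix B.3 has the details.

### 4.2 Transfer of guarantees to the clean labels

An auditor estimates a single count, while the wrapper needs estimates of vectors. Averaging the auditor over random halfspaces closes this gap at no cost in the dimension.

**Proposition 4.2.** *For every noise model there are weights and deterministic estimates with the following property. Suppose $F_t$ is determined by $H_t$ and the earlier imputed labels, with $\|F_t(y)\|\le1$ and $\|F_t(y)-F_t(y')\|\le1$ for all $y,y'$. Then for every $P\in\mathcal P$,*
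$$\Big(\mathbb E\Big\|\frac1T\sum_{t=1}^T\big(F_t(Y_t)-F_t(\hat Y_t)\big)\Big\|^2\Big)^{1/2}\le\frac2{\sqrt T}+6\sum_{k=0}^{L-1}a_k.$$

**Interpretation.** The proof is in Appendix B.4. The base algorithm receives ordinary labels and needs no modification. It may be any deterministic online algorithm whose guarantee is expressed through sums of bounded statistics, conformal or otherwise.

### 4.3 Many overlapping groups

Controlling $M$ overlapping groups through a Euclidean norm can cost a factor $\sqrt M$. If the estimates are uniformly accurate, the cost is only logarithmic.

**Proposition 4.3.** *Let $F_t:\mathcal Y\to[0,1]^M$, let $m=2^\ell$ with $1\le\ell\le L$, and let $r$ be a positive nondecreasing function. Put*
$$R=\sqrt{2m}+2\sum_{k=0}^{\ell}\sqrt{m/2^k}\;r(2^k).$$
*There is a wrapper that requests estimates of coordinate sums over intervals of length $n\le m$ and has the following guarantee. On every run in which each such estimate has error at most $r(n)$,*
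$$\max_{i\le M}\Big|\sum_{t=1}^T\big(F_{t,i}(Y_t)-F_{t,i}(\hat Y_t)\big)\Big|\le5R\Big(\frac{2T}m+\log_2(4M)\Big).$$

For $m\asymp T/\log(4M)$ the average error is $O(R/m)$. This is the bound for one statistic at a horizon shortened by the factor $\log(4M)$. The proof is in Appendix B.5.

## 5 Rates for concrete noise models

### 5.1 Memoryless noise

Let the feedback take values in a finite set $\mathcal Z$. For each parameter $\theta$, let $\mathcal W_\theta$ be a convex set of laws on $\mathcal Y\times\mathcal Z$. The *memoryless model* consists of all processes for which, for some fixed $\theta$, the law of $(Y_t,Z_t)$ given the entire past and $X_t$ always lies in $\mathcal W_\theta$.

The parameter describes what is unknown but fixed. The choice within $\mathcal W_\theta$ describes what may change adversarially, including the clean labels. We assume that $\mathcal W=\bigcup_\theta\mathcal W_\theta$ is closed.

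Write $w_Y,w_Z$ for the marginals of $w$, and let $d_H^2(q,q')=\frac12\sum_z(\sqrt{q(z)}-\sqrt{q'(z)})^2$. The *modulus* of the model is
$$\omega(h)=\sup\big\{\mathrm{TV}(w_Y,w'_Y):\ w,w'\in\mathcal W,\ d_H(w_Z,w'_Z)\le h\big\}.$$

**Theorem 5.1.** *In every memoryless model the following hold.*

1. *$V\ge\alpha_0\,\omega(T^{-1/2})/120$. This bound already holds for the expected average pinball regret on i.i.d. data.*
2. *If $\mathcal W$ is convex, then $V\le2\,\omega(T^{-1/2})+3T^{-1/2}$.*
3. *$V\to0$ as $T\to\infty$ if and only if $w_Z=w'_Z$ implies $w_Y=w'_Y$ for all $w,w'\in\mathcal W$.*
4. *If $\omega(h)\le C_0h^\beta$ for all $h>0$ and some $\beta\in(0,1]$, then $V\le C\,T^{-\beta/2}\log^{3/2}T$, where $C$ depends only on $C_0$, $K$ and $|\mathcal Z|$.*

**Interpretation.** The proof is in Appendix B.6. When the clean labels are unrestricted, mixing two labels in proportions $(1\pm h)/2$ shows that $\omega(h)\ge h$ for $h\le1$. For convex $\mathcal W$ we then have $V\asymp\omega(T^{-1/2})$, with constants depending only on $\alpha$. Without convexity, if $\omega(h)\asymp h^\beta$, adversarial distribution shift leaves the i.i.d. exponent unchanged. Only the label proportions must be identifiable. The parameter $\theta$ need not be.

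### 5.2 Examples

In each example the inputs and clean labels are arbitrary. Implicit constants depend on $\alpha$, and in item 4 also on $K$ and $\gamma$.

**Corollary 5.2.**

1. *Under uniform noise of known rate $\epsilon<1$, $V=O\big(T^{-1/2}/(1-\epsilon)\big)$.*
2. *Under uniform noise whose fixed rate is only known to lie in $[\epsilon_0,\epsilon_1]\subset[0,1)$, $V\ge\alpha_0(\epsilon_1-\epsilon_0)/240$ for every $T$.*
3. *Suppose that, given the past and $X_t$, the observed label is wrong with probability at most $\epsilon\le1/2$, in an otherwise arbitrary way. Suppose the clean label is also revealed, independently, with probability $\rho>0$. Then*
$$V\asymp T^{-1/2}+\min\Big\{\epsilon,\sqrt{\epsilon/(\rho T)}\Big\}.$$
4. *Suppose three annotators, independent given the clean label, have fixed unknown confusion matrices with diagonal entries at least $\frac12+\gamma$, where $\gamma>0$. Then $V=O(T^{-1/2}\log^{3/2}T)$.*
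5. *If the feedback is $Z_t=Y_{t-D}$ with $1\le D\le T$, and is blank for $t\le D$, then $V\asymp\sqrt{D/T}$.*

Item 1 recovers the rate of [5]. Item 2 shows that, for our criterion, their assumption of a known rate cannot be dropped without further information. In item 4 the confusion matrices cannot be estimated uniformly, because a class may be absent for long periods, yet the rate is nearly parametric. The proofs are in Appendix B.7.

## 6 Conclusion

Online conformal prediction tolerates a noise process exactly when coverage on time windows can be audited under it. The audit error determines the optimal error up to a necessary logarithm and a $T^{-1/2}$ term. Multiscale imputation converts an auditor into an online method, so a new noise model calls only for a new estimator.

**Limitation.** The lower bounds use randomized sets. The characterization concerns feedback that does not depend on the issued set, although Propositions 4.1 and 4.3 need no such restriction. Efficiency is measured by pinball regret rather than by set size. Theorem 5.1(4) leaves a logarithmic gap, and a near-optimal auditor may be expensive to compute. We report no experiments.

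## A Related work

**Conformal prediction with imperfect feedback.** The closest work is [5]. Einbinder et al. [6] prove conservative coverage under a dominance condition on the noisy scores. Wang, Zecchin and Simeone [7] bound long-run miscoverage when the coverage bit is flipped, including independent and bounded-memory flips. Semi-bandit feedback and label queries are studied in [8, 9]. These papers give guarantees for particular feedback models. We know of no earlier necessary and sufficient condition for general noise processes.

**Online learning with partial information.** Approachability and regret under partial monitoring are characterized in [10, 11, 12]. Realizable classification under noise kernels is treated in [13]. These theories start from a model of one round's observation. Theorem 3.1 needs no such model.

**Tools.** The imputation step is an approachability step [14] of the form used in herding [15]. Lemma C.1 is defensive forecasting [16]. The sum over scales was suggested by the Maxwell–Woodroofe condition [17] and the dyadic argument of Peligrad and Utev [18]. Lemma B.1 is a deterministic counterpart of that argument, which makes it usable as an algorithm. The binary splitting is familiar from continual counting [19], and the Gaussian averaging from proofs of Grothendieck's inequality [20].

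The modulus is that of Donoho and Liu [21], and Lemma C.2 is a version of the duality in [22, 23]. The annotator model is from [24], and identification from three views goes back to [25]. The order $\sqrt{D/T}$ is classical for delayed prediction [26].

## B Omitted proofs

### B.1 Proof of Theorem 3.1

**Upper bound.** Run the rule of Lemma C.1 on the imputed errors $\tilde e_t=e_t(\tau_t,\hat Y_t)$. Wrap it as in Proposition 4.2, with $F_t(y)=u_t(\tau_t)e_t(\tau_t,y)$. Then
$$\sum_tu_t(\tau_t)\big(e_t(\tau_t,Y_t)-\alpha\big)=\sum_tu_t(\tau_t)(\tilde e_t-\alpha)+\sum_t\big(F_t(Y_t)-F_t(\hat Y_t)\big).$$
The first sum on the right has norm at most $\sqrt T$, and Proposition 4.2 bounds the second. This proves the middle inequality.

The auditor that outputs zero shows that $a_k\le2^{(k-L)/2}$. Hence
$$\sum_{k<L}a_k\le\sum_{j\ge1}\min\{a,2^{-j/2}\}\le2a\log_2\frac1a+4a=2a\log_2\frac4a,$$
which proves the last inequality.

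**Lower bound.** Fix $k$ and a learner whose worst-case root mean square error is $V'$. We construct an auditor. Put $c=\alpha_0/2$, and call $\tau$ *central* if $\tau\in[\frac15,\frac45]$. Let $\phi(\tau)=5\tau-2$ for central $\tau$, and $\phi(\tau)=0$ otherwise. Given the query $B_t$, define
$$e_t(\tau,y)=\begin{cases}1,&\tau<1/5,\\ \alpha+c\big(\mathbf 1\{y\in B_t\}-\phi(\tau)\big),&\tau\text{ central},\\ 0,&\tau>4/5.\end{cases}$$
This takes values in $[0,1]$ and is nonincreasing in $\tau$.

Let $\psi$ equal $1$ on $[0,\frac15]$, $0$ on $[\frac25,\frac35]$ and $-1$ on $[\frac45,1]$, and be linear in between. For $t\in I\in\mathcal D_k$ use the feature $u_t(\tau)=(b_I,\psi(\tau))/\sqrt2$, where the vectors $b_I$ are orthonormal. The auditor simulates the learner on this task and outputs $\hat N_I=\sum_{t\in I}\phi(\tau_t)$.

Write $\delta_t=e_t(\tau_t,Y_t)-\alpha$. We have $\delta_t\ge0$ when $\tau_t\le\frac25$ and $\delta_t\le0$ when $\tau_t\ge\frac35$, so $\psi(\tau_t)\delta_t\ge0$ always. If $\tau_t$ is not central, then $\psi(\tau_t)\delta_t=|\delta_t|\ge c$. Thus in every round
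$$\Big|c\big(\mathbf 1\{Y_t\in B_t\}-\phi(\tau_t)\big)-\delta_t\Big|\le2\psi(\tau_t)\delta_t .$$
Put $x=\big(\sum_I(\sum_{t\in I}\delta_t)^2\big)^{1/2}$ and $z=\sum_t\psi(\tau_t)\delta_t$, so that $x^2+z^2=2T^2\,\mathrm{Err}^2$. Summing within windows and using the triangle inequality,
$$c\Big(\sum_I(N_I-\hat N_I)^2\Big)^{1/2}\le x+2z\le\sqrt{10}\,T\,\mathrm{Err}.$$
Taking second moments gives $a_k\le2\sqrt{10}\,V'/\alpha_0\le7V'/\alpha_0$. ∎

### B.2 Proof of Proposition 3.2

Use labels $\{0,1\}$ and constant inputs. Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs, and set
$$Z_t=\sigma_t,\qquad W_t=\sum_{s=t+1}^T\frac{\sigma_s}{s-t}.$$
Given the signs, let the labels be independent with $\mathbb P(Y_t=1\mid\sigma)=(1+\sin W_t)/2$. The noise model consists of this one law.

**Auditing.** Consider a window $I$ of length $n$ ending at $r$. Output the conditional mean of $N_I$ given $\sigma_1,\dots,\sigma_r$. Under this conditioning the queries are fixed, so $N_I$ is a constant plus $\sum_{t\in I}b_tY_t$ with $|b_t|\le1$. The law of total variance and the Efron–Stein inequality bound its conditional variance by
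$$\frac n4+\frac14\sum_{s>r}\Big(\sum_{t\in I}\frac1{s-t}\Big)^2\le\frac{(1+\pi^2)n}4\le3n .$$
Here we used Hilbert's inequality: the matrix $(1/(i+j-1))_{i,j\ge1}$ has operator norm $\pi$. Summing over windows gives $a\le\sqrt{3/T}$.

**The label sum fluctuates.** Let $\Gamma=\sum_t(Y_t-\frac12)$ and $\Sigma=\sum_s\sigma_s$. The expectation $\mathbb E[\sigma_s\sin W_t]$ is zero for $s\le t$. For $s>t$ it equals
$$\sin\frac1{s-t}\prod_{t<j\le T,\ j\ne s}\cos\frac1{j-t}\ \ge\ \frac{c_1}{s-t},$$
because $\prod_{j\ge1}\cos(1/j)>0$. Therefore $\mathbb E[\Gamma\Sigma]\ge c_2T\log T$.

We have $\mathbb E\Gamma=0$, and the Efron–Stein inequality gives $\|\Gamma\|_2=O(\sqrt T\log T)$. Also $\|\Sigma\|_4=O(\sqrt T)$. Hölder's inequality gives $\mathbb E[\Gamma\Sigma]\le\|\Gamma\|_1^{1/2}\|\Gamma\|_2^{1/2}\|\Sigma\|_4$, so $\mathbb E|\Gamma|\ge c_3\sqrt T\log T$. The constants $c_1,c_2,c_3>0$ are universal.

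**No learner can compensate.** Let $e_t(\tau,y)$ equal $1$ for $\tau<\frac13$, equal $\alpha+\alpha_0(y-\frac12)$ on $[\frac13,\frac23]$, and equal $0$ for $\tau>\frac23$. Let $\psi$ equal $1$ on $[0,\frac13]$ and $-1$ on $[\frac23,1]$, and be linear in between. Use the feature $(1,\psi)/\sqrt2$. Write $\delta_t=e_t(\tau_t,Y_t)-\alpha$, and let $J$ count the rounds with $\tau_t\notin[\frac13,\frac23]$.

The label $Y_t$ is uniform and independent of $\tau_t$. Hence
$$\alpha_0\,\mathbb EJ\le\mathbb E\sum_t\psi(\tau_t)\delta_t\le\sqrt2\,T\,\mathbb E\,\mathrm{Err}.$$
On every run, $\alpha_0|\Gamma|\le|\sum_t\delta_t|+J\le\sqrt2\,T\,\mathrm{Err}+J$. Together these give $\alpha_0\mathbb E|\Gamma|\le\sqrt2\,T(1+1/\alpha_0)\,\mathbb E\,\mathrm{Err}$, and the claim follows. ∎

### B.3 Proof of Proposition 4.1

**Lemma B.1.** *Let $g_t$ and $\hat G_I$ be arbitrary vectors. Put $G_I=\sum_{t\in I}g_t$ and $E_k^2=\sum_{I\in\mathcal D_k}\|\hat G_I-G_I\|^2$, and define $\lambda_t$ by (2). Then*
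$$\Big\|\sum_tg_t\Big\|^2\le2\sum_t\langle\lambda_t,g_t\rangle+2\sum_t\|g_t\|^2+4\sum_{k<L}\frac{E_k^2}{c_k}.$$

*Proof.* Let $Q_k=\sum_{I\in\mathcal D_k}\|G_I\|^2$. Let $\Pi_k$ be the set of pairs $(I,J)$ that form the left and right halves of a window in $\mathcal D_{k+1}$. Expanding squares gives
$$Q_{k+1}-Q_k=2\sum_{(I,J)\in\Pi_k}\langle G_I,G_J\rangle .$$
A window $I\in\mathcal D_k$ appears in (2) exactly when $(I,J)\in\Pi_k$ for some $J$ containing $t$. Therefore
$$\sum_t\langle\lambda_t,g_t\rangle=\sum_{k<L}\eta_k\sum_{(I,J)\in\Pi_k}\langle\hat G_I,G_J\rangle .$$
Combining these identities with the Cauchy–Schwarz inequality,
$$\sum_{k<L}\eta_k(Q_{k+1}-Q_k)\le2\sum_t\langle\lambda_t,g_t\rangle+2\sum_{k<L}\eta_kE_k\sqrt{Q_k}.$$
We have $\eta_{L-1}=1$, $\eta_{k-1}-\eta_k=c_k$ and $\eta_0+c_0=2$. Summation by parts shows that the left side equals $Q_L+\sum_{k<L}c_kQ_k-2Q_0$. Finally,
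$$2\eta_kE_k\sqrt{Q_k}-c_kQ_k\le\eta_k^2E_k^2/c_k\le4E_k^2/c_k .$$
Since $Q_L=\|\sum_tg_t\|^2$ and $Q_0=\sum_t\|g_t\|^2$, the lemma follows. ∎

For the wrapper, the choice of $\hat Y_t$ gives $\langle\lambda_t,g_t\rangle\le0$ whatever $Y_t$ is. Also $\hat G_I-G_I=\hat F_I-\sum_{t\in I}F_t(Y_t)$. The lemma now gives Proposition 4.1. ∎

### B.4 Proof of Proposition 4.2

Choose $\xi>0$ with $\sqrt{8\pi}\,L\xi\le(2-\sqrt2)/\sqrt T$. For each $k<L$ take a deterministic auditor with error at most $a'_k=a_k+\xi$, and set $c_k=a'_k/\sum_{j<L}a'_j$.

For $v\in\mathbb R^d$ and $s\in[0,1]$, define the queries
$$B_t^{v,s}=\{y:\ \langle v,F_t(y)\rangle>0,\ \|F_t(y)\|>s\}.$$
Let $\mathbb E_{v,s}$ average over a standard Gaussian $v$ and an independent uniform $s$. Rotation invariance gives
$$F_t(y)=\sqrt{2\pi}\;\mathbb E_{v,s}\big[v\,\mathbf 1\{y\in B_t^{v,s}\}\big].$$
Let $N_I^{v,s}$ and $\hat N_I^{v,s}$ be the true and estimated counts for these queries. Define $\hat F_I=\sqrt{2\pi}\,\mathbb E_{v,s}[v\hat N_I^{v,s}]$. Every unit vector $b$ satisfies $\mathbb E\langle b,v\rangle^2=1$, so the Cauchy–Schwarz inequality gives
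$$\Big\|\hat F_I-\sum_{t\in I}F_t(Y_t)\Big\|^2\le2\pi\,\mathbb E_{v,s}\big(\hat N_I^{v,s}-N_I^{v,s}\big)^2 .$$

The whole procedure is deterministic. By induction on $t$, each $F_t$ is a function of $H_t$. Thus, for fixed $(v,s)$, the sets $B_t^{v,s}$ come from a query rule. Fubini's theorem gives $\mathbb EE_k^2\le2\pi T^2(a'_k)^2$. Since $\|g_t\|\le1$, Proposition 4.1 yields
$$\mathbb E\Big\|\sum_tg_t\Big\|^2\le2T+8\pi T^2\Big(\sum_{k<L}a'_k\Big)^2.$$
Take square roots and use $\sqrt{8\pi}<6$ and the choice of $\xi$. ∎

### B.5 Proof of Proposition 4.3

**The wrapper.** Write $g_{t,i}=F_{t,i}(Y_t)-F_{t,i}(\hat Y_t)$. Each coordinate $i$ runs in its own epochs and has a stake $b_i$, initially $1$. In each epoch it starts a fresh copy of (2) with horizon $m$ and weights $c_k$ proportional to $\sqrt{m/2^k}\,r(2^k)$. This produces scalars $\lambda_{t,i}$. The imputed label maximizes $\sum_ib_i\lambda_{t,i}F_{t,i}(y)$.

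After each round, coordinate $i$ estimates the sum $G$ of $g_{t,i}$ over its current epoch. If the estimate has absolute value at least $3R$, the epoch ends in a *win* and $b_i$ is doubled. Otherwise, if the epoch has lasted $m$ rounds, it ends in a *timeout* and $b_i$ is halved.

**Analysis.** Apply Lemma B.1 to an initial segment of an epoch, padding with zeros and using exact values for unfinished windows. By the choice of $R$,
$$G^2\le2\sum_t\lambda_{t,i}\,g_{t,i}+R^2.\tag{3}$$
Give coordinate $i$ a wealth $W_i$ that starts at $2$ and changes by $2b_i\lambda_{t,i}g_{t,i}/R^2$ in round $t$. The choice of $\hat Y_t$ ensures that $\sum_iW_i\le2M$ at all times.

We claim that $W_i\ge2b_i$ at the start of every epoch. Given this for one epoch, (3) shows that $W_i\ge b_i$ throughout it, which preserves the claim after a timeout. At a win, $|G|\ge3R-r(m)\ge2R$. Then (3) gives $W_i\ge5b_i$ before the doubling, which also preserves the claim.

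All wealths are therefore positive, and $b_i\le2M$ always. So wins exceed timeouts by at most $\log_2(2M)$. There are at most $T/m$ timeouts, and hence at most $2T/m+\log_2(4M)$ epochs. Before the last round of an epoch the estimate was below $3R$ in absolute value. Each epoch thus contributes at most $3R+r(m)+1\le5R$ to $|\sum_tg_{t,i}|$. ∎

### B.6 Proof of Theorem 5.1

**Part 1.** Take $w,w'\in\mathcal W$ with $d_H^2(w_Z,w'_Z)\le1/T$, and a set $B$ with $v=w_Y(B)-w'_Y(B)>0$. Let $\bar p$ be the average of these two probabilities, and put $\delta=\alpha_0v/2$. The inputs are constant and the data are i.i.d. from $w$ or from $w'$. The randomized score of label $y$ equals $1$ with probability $\alpha+\alpha_0(\mathbf 1\{y\in B\}-\bar p)$, and equals $\frac12$ otherwise.

The pinball risk has slope $\alpha-1\le-\delta$ on $(0,\frac12)$. On $(\frac12,1)$ its slope is $-\delta$ under $w$ and $\delta$ under $w'$. The excess risks of a threshold $\tau$ are therefore at least $\delta(1-\tau)$ and $\delta|\tau-\frac12|$, and their sum is at least $\delta/2$.

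The threshold $\tau_t$ depends on at most $T-1$ observations. Its two laws have Hellinger affinity at least $(1-1/T)^{T-1}\ge1/e$. By Le Cam's inequality, their total variation distance is at most $1-1/(2e^2)$. The two expected excess risks thus sum to at least $\delta/(4e^2)$ in every round. Under one of the laws, the expected average regret is at least $\alpha_0v/(16e^2)\ge\alpha_0v/120$. Now apply (1).

**Part 2.** Put $h=T^{-1/2}$ and take $\omega'>\omega(h)$. Let $\varphi_t$ be the function that Lemma C.2 assigns to $f=e_t(\tau_t,\cdot)$. Run Lemma C.1 with $\tilde e_t=\varphi_t(Z_t)$, and write $s=\omega'/(2h)$.

Given the past and $X_t$, the second moment of $\tilde e_t-\alpha$ is at most $s^2+(1+\omega')^2$. So $\sum_tu_t(\tau_t)(\tilde e_t-\alpha)$ has root mean square norm at most $\sqrt T(s+1+\omega')$.

Under the same conditioning, $e_t(\tau_t,Y_t)-\tilde e_t$ has mean at most $\omega'$ in absolute value and standard deviation at most $s+\frac12$. Martingale differences are orthogonal, so $\sum_tu_t(\tau_t)(e_t(\tau_t,Y_t)-\tilde e_t)$ has root mean square norm at most $T\omega'+\sqrt T(s+\frac12)$. Adding the bounds gives $V\le2\omega'+h(\frac32+\omega')$. Let $\omega'$ decrease to $\omega(h)\le1$.

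**An auditor for Parts 3 and 4.** Fix a window $I$ of length $n$. For each label $y$ let $I_y=\{t\in I:y\in B_t\}$, so that $N_I=\sum_y\sum_{t\in I_y}\mathbf 1\{Y_t=y\}$. We estimate each inner sum separately. Put $m=|I_y|$, and treat all terms below as zero when $m=0$.

Let $\hat q$ be the empirical law of the feedback on $I_y$. Choose $\hat w\in\mathcal W$ minimizing $d_H(\hat w_Z,\hat q)$, and use the estimate $m\,\hat w_Y(y)$.

Let $\bar w$ be the average over $I_y$ of the conditional laws of $(Y_t,Z_t)$. It belongs to $\mathcal W_\theta$ by convexity. With $\Delta=d_H(\hat q,\bar w_Z)$, the triangle inequality gives $d_H(\hat w_Z,\bar w_Z)\le2\Delta$. The error of the estimate is at most
$$m\,\omega(2\Delta)+\Big|\sum_{t\in I_y}\mathbf 1\{Y_t=y\}-m\,\bar w_Y(y)\Big|.$$
Membership in $I_y$ is predictable, so the second term has $L^2$ norm at most $\sqrt n/2$. Applying Lemma C.3 to each feedback value gives
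$$\mathbb E[m\Delta^2]\le2|\mathcal Z|\log(1+n).\tag{4}$$
Let $r(n)$ be the worst-case $L^2$ error of the resulting estimate of $N_I$. Then $a_k\le r(2^k)/\sqrt{2^kT}$.

**Part 3.** If the condition fails, then $\omega(0)>0$ and Part 1 applies. If it holds, compactness gives $\omega(h)\to0$ as $h\to0$. Splitting according to whether $\Delta\le n^{-1/4}$,
$$m\,\omega(2\Delta)\le n\,\omega(2n^{-1/4})+n^{3/4}(m\Delta^2)^{1/2}.$$
By (4), $r(n)=o(n)$. Hence $a\le\max_{n\le T}\frac{r(n)}n\sqrt{n/T}\to0$, and Theorem 3.1 gives $V\to0$.

**Part 4.** Here $m\,\omega(2\Delta)\le2C_0\,n^{1-\beta/2}(m\Delta^2)^{\beta/2}$. Jensen's inequality and (4) give $r(n)=O\big(n^{1-\beta/2}\sqrt{\log(1+n)}\big)$. Thus each $a_k$ is $O(T^{-\beta/2}\sqrt{\log T})$. Sum over the $L$ scales in Theorem 3.1. ∎

### B.7 Proof of Corollary 5.2

We use $\mathrm{TV}\le\sqrt2\,d_H$ throughout. In items 1–4 the set $\mathcal W$ is closed, and in items 1 and 3 it is convex.

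**Item 1.** Uniform noise multiplies total variation distances by $1-\epsilon$. So $\omega(h)\le\sqrt2h/(1-\epsilon)$, and Theorem 5.1(2) applies.

**Item 2.** Put $\nu=(\epsilon_1-\epsilon_0)/(1-\epsilon_0)$. The constant label $1$ at rate $\epsilon_1$ produces the same feedback law as the label law $(1-\nu)\delta_1+\nu\,\mathrm{Unif}(\mathcal Y)$ at rate $\epsilon_0$. Hence $\omega(0)\ge\nu(1-1/K)\ge(\epsilon_1-\epsilon_0)/2$. Apply Theorem 5.1(1).

**Item 3.** Let $j,j'$ be joint laws of the clean and noisy labels whose feedback laws are within Hellinger distance $h$. The noisy-label laws are then within $h$, and $\rho\,d_H^2(j,j')\le h^2$. The total variation distance of the clean-label laws is at most
$$\sqrt2h+\sum_{y\ne\tilde y}|j(y,\tilde y)-j'(y,\tilde y)|\le\sqrt2h+\min\big\{2\epsilon,\ h\sqrt{8\epsilon/\rho}\big\},$$
by the Cauchy–Schwarz inequality.

Conversely, let the noisy label always be $1$. Let the clean label be $2$ with probability $\epsilon$ or $\epsilon-v$, and $1$ otherwise. The two feedback laws satisfy $d_H^2\le\rho v^2/\epsilon$, so $\omega(h)\ge\min\{\epsilon,h\sqrt{\epsilon/\rho}\}$. Together with $\omega(h)\ge h$, Parts 1 and 2 of Theorem 5.1 give the claim.

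**Item 4.** Write two feedback laws as
$$q=\sum_yp_y\,A_y\otimes B_y\otimes C_y,\qquad q'=\sum_yp'_y\,A'_y\otimes B'_y\otimes C'_y,$$
where $p,p'$ are the label laws and the other factors are the annotators' output laws. Put $\delta=\|q-q'\|_1$. The confusion matrices are diagonally dominant with margin $2\gamma$. Hence the bases $(A_y)$ and $(B'_y)$ have dual bases $(A_y^*)$ and $(B_y'^*)$ bounded in terms of $\gamma$ and $K$.

Apply $A_y^*$ and $B_z'^*$ to the first two factors of $q-q'$. With $J_{yz}=p'_zA_y^*(A'_z)$, this gives
$$p_yB_z'^*(B_y)\,C_y-J_{yz}\,C'_z=O(\delta).$$
For $y\ne z$, coordinates $y$ and $z$ of $C_y$ and $C'_z$ form a $2\times2$ matrix with determinant at least $2\gamma$. So $J_{yz}=O(\delta)$.

Applying $A_y^*$ to the first marginals gives $\sum_zJ_{yz}=p_y+O(\delta)$. The functional $\sum_yA_y^*$ is total mass, so $\sum_yJ_{yz}=p'_z$. Thus both $p_y$ and $p'_y$ equal $J_{yy}+O(\delta)$. This shows $\omega(h)=O(h)$, and Theorem 5.1(4) applies with $\beta=1$.

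**Item 5.** Counting only the labels that have arrived gives $a_k\le\min\{2^k,D\}/\sqrt{2^kT}$. These bounds sum to $O(\sqrt{D/T})$. Conversely, choose $k$ with $D/2<2^k\le D$. Let the inputs be constant, and let the labels be constant on each window of $\mathcal D_k$, chosen from $\{1,2\}$ by independent fair coins. No label of a window has arrived when it ends. The query $B_t=\{1\}$ therefore gives $a_k\ge\frac12\sqrt{2^k/T}$. Apply Theorem 3.1. ∎

## C Helpful lemmas

**Lemma C.1.** *Suppose that after choosing $\tau_t$ the learner receives a real number $\tilde e_t$, equal to $1$ if $\tau_t=0$ and to $0$ if $\tau_t=1$. There is a deterministic rule with*
$$\Big\|\sum_tu_t(\tau_t)(\tilde e_t-\alpha)\Big\|^2\le\sum_t(\tilde e_t-\alpha)^2 .$$

*Proof.* Let $U_t$ be the vector sum up to round $t$, and consider the continuous function $\tau\mapsto\langle U_{t-1},u_t(\tau)\rangle$. Choose its smallest zero if it has one. Otherwise choose $\tau_t=1$ if it is positive and $\tau_t=0$ if it is negative. In each case $\langle U_{t-1},u_t(\tau_t)\rangle(\tilde e_t-\alpha)\le0$. Hence $\|U_t\|^2\le\|U_{t-1}\|^2+(\tilde e_t-\alpha)^2$. ∎

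**Lemma C.2.** *Let $\mathcal W$ be closed and convex, $h>0$ and $\omega'>\omega(h)$. For each $f:\mathcal Y\to[0,1]$ there is $\varphi:\mathcal Z\to\mathbb R$ such that, for all $w\in\mathcal W$,*
$$|\mathbb E_w\varphi(Z)-\mathbb E_wf(Y)|\le\omega',\qquad\mathrm{sd}_w(\varphi(Z))\le\frac{\omega'}{2h}.$$
*The choice can be made measurable in $f$, with $\varphi$ equal to the same constant when $f$ is constant.*

*Proof.* For $w,w',w''\in\mathcal W$ with feedback laws $q,q',q''$, put
$$\Psi=\mathbb E_w[f-\varphi]-\mathbb E_{w'}[f-\varphi]+4h\,\mathrm{sd}_{w''}(\varphi).$$
This function is continuous, convex in $\varphi$, and concave on the compact convex set $\mathcal W^3$. By Sion's minimax theorem, $\inf_\varphi\sup_{\mathcal W^3}\Psi=\sup_{\mathcal W^3}\inf_\varphi\Psi$.

By homogeneity, the inner infimum is $-\infty$ unless $\sum_z(q-q')\varphi\le4h\,\mathrm{sd}_{q''}(\varphi)$ for all $\varphi$. In that case it equals $\mathbb E_wf-\mathbb E_{w'}f$. Moreover $q=q'$ outside the support of $q''$, and taking $\varphi=(q-q')/q''$ on that support gives $\sum_z(q-q')^2/q''\le16h^2$. It follows that
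$$d_H^2\Big(\frac{q+q''}2,\frac{q'+q''}2\Big)\le\frac1{16}\sum_z\frac{(q-q')^2}{q''}\le h^2 .$$
Applying the definition of $\omega$ to $(w+w'')/2$ and $(w'+w'')/2$ gives $\mathbb E_wf-\mathbb E_{w'}f\le2\omega(h)$.

Hence some $\varphi$ has $\sup\Psi<2\omega'$. Taking $w=w'$ bounds its standard deviation. Its bias ranges over an interval of length less than $2\omega'$, which we center by adding a constant. The strict inequality lets the same $\varphi$ serve a neighborhood of $f$. Finitely many choices therefore cover $[0,1]^K$, which gives measurability. For constant $f$, the same constant satisfies both bounds. ∎

**Lemma C.3.** *Let $\xi_1,\dots,\xi_n\in\{0,1\}$ be adapted, with conditional means $p_t$. Put $N=\sum_t\xi_t$ and $\Lambda=\sum_tp_t$. Then*
$$\mathbb E\big(\sqrt N-\sqrt\Lambda\big)^2\le\tfrac14+2\log(1+n).$$

*Proof.* Let $\Lambda_t=\sum_{s\le t}p_s$ and $M_t=\sum_{s\le t}(\xi_s-p_s)$. The sequence $\Lambda_t$ is predictable and nondecreasing. So the conditional expected increment of $M_t^2/(1+\Lambda_t)$ is at most $p_t/(1+\Lambda_t)$, and
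$$\mathbb E\frac{M_n^2}{1+\Lambda}\le\mathbb E\sum_t\frac{p_t}{1+\Lambda_t}\le\log(1+n).$$
If $\Lambda\ge1$, then $(\sqrt N-\sqrt\Lambda)^2\le M_n^2/\Lambda\le2M_n^2/(1+\Lambda)$. If $\Lambda<1$, then $(\sqrt N-\sqrt\Lambda)^2\le|M_n|\le\frac14+M_n^2\le\frac14+2M_n^2/(1+\Lambda)$. Taking expectations completes the proof. ∎
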